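# Common Cone-Henig Subgradients of Set-Valued Maps and the Lebesgue Property

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cone-Henig subgradient tilts all criteria of a vector problem by the same linear functional. We determine the Banach spaces $X$ in which one small tilt makes almost all of the weighted problems solvable. The maps considered have closed epigraph, bounded domain and relatively compact range, and need not be convex.

Suppose that $X$ has the Radon–Nikodým property and the Lebesgue property of Riemann integration. Then, for each probability on the weights, a generic tilt succeeds for almost every weight. Suppose instead that $X$ lacks one of these properties, and that the image space is an infinite-dimensional Banach space ordered by a closed solid cone with a bounded base. Then, for some map and some probability, every tilt fails for almost every weight.

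For subspaces of dual spaces with the Radon–Nikodým property, and the same image spaces, we also find a necessary and sufficient condition for one tilt to serve all weights and attain the whole efficient frontier. It holds in $\ell_1$ and in Tsirelson's space.

**Keywords**

Set-valued mapping; Henig efficiency; Subgradient; Variational principle; Radon–Nikodým property; Lebesgue property.

**MR Subject Classification**

90C29 90C48 46B22 49J53

## 1. INTRODUCTION

Henig proper efficiency [7] excludes efficient points with degenerate trade-offs. Yu [15] used it to define subgradients of set-valued maps that are linear functionals rather than operators. A functional $\varphi$ is such a subgradient of $F$ when the tilted map $x\mapsto F(x)-\varphi(x)p$ has a Henig efficient value at the given point. Here $p$ is a fixed interior point of the ordering cone. The existence statements in [15] assume compactness or convexity.

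Without these assumptions the basic tool is Stegall's variational principle [12]. On a closed bounded subset of a space with the Radon–Nikodým property (RNP), a bounded lower semicontinuous function attains its minimum after a generic linear perturbation. By Baire's theorem, one tilt then solves countably many scalarized problems. An efficient frontier, however, involves a continuum of weights. Can one functional be a subgradient for all of them, or at least for almost all?

Earlier principles address different questions. The vector principles of Finet, Quarta and Troestler [4] produce one efficient point. The parametric principles of Veselý [14] and of Deville and Procházka [2] let the perturbation depend on the parameter. Topalova and Zlateva [13] perturb a convergent sequence of functions simultaneously. Klemenc and Scagliotti [9] prove, for generic weights, convergence in the objective space, which does not provide a minimizer.

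Closest in spirit is the work of Lindenstrauss and Preiss [10]. They obtain Fréchet differentiability almost everywhere on generic infinite-dimensional surfaces in certain spaces, including $c_0$ and a Tsirelson space.

We answer the question by conditions on the space. In scalar form, for compact families of bounded lower semicontinuous functions on closed bounded sets, the results are as follows.

- One small linear perturbation always yields minimizers for almost all members of the family, with respect to any given probability, if and only if $X$ has the RNP and every Riemann integrable function $[0,1]\to X$ is continuous almost everywhere.
- If $X$ embeds in a dual space with the RNP, one small linear perturbation always yields minimizers for all members if and only if $X$ contains no evasive sieve (Definition 2.3).

Section 2 fixes the notation and restates the Lebesgue property in terms of trees. Section 3 proves the two existence theorems and their converses. Section 4 records what remains open.

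## 2. HENIG PROPER EFFICIENCY AND THE LEBESGUE PROPERTY

Throughout, $X$ and $Y$ are real Banach spaces, and $B_X$ is the closed unit ball of $X$. Let $D\subset Y$ be a closed convex pointed cone with a base $B$. Thus $B$ is convex, $D=\operatorname{cone}(B)$ and $0\notin \operatorname{cl}B$. Fix $p\in\operatorname{int}D$, and put

$$K=\{\psi\in Y^*:\psi\ge0\text{ on }D,\ \psi(p)=1\},\qquad K_H=\{\psi\in K:\inf\psi(B)>0\}.$$

The elements of $K$ are the *weights*. We give $K$ its weak\* topology, in which it is compact.

A point $\bar a\in A\subset Y$ is *Henig efficient* if
$$(A-\bar a)\cap(-\operatorname{int}\operatorname{cone}(B+W))=\emptyset$$
for all sufficiently small open balls $W$ about $0$. For $F:X\to2^Y$ and $\varphi\in X^*$, write

$$A_\varphi=\{y-\varphi(x)p: x\in X,\ y\in F(x)\},$$
$$\Lambda_F(\varphi)=\{\psi\in K:\psi\text{ attains its minimum on }A_\varphi\}.$$

**Definition 2.1.** (see Ref. [15]) Let $\bar y\in F(\bar x)$. We write $\varphi\in\partial_HF(\bar x,\bar y)_p$ if $\bar y-\varphi(\bar x)p$ is a Henig efficient point of $A_\varphi$.

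We call $F$ *admissible* if $\operatorname{dom}F$ is nonempty and bounded, $F(X)$ is relatively compact, and $\operatorname{epi}F=\{(x,y):y\in F(x)+D\}$ is closed. No compactness is imposed in $X$.

**Lemma 2.1.** Let $F$ be admissible.

(a) If $\psi\in K_H$ attains its minimum on $A_\varphi$ at $\bar y-\varphi(\bar x)p$, where $\bar y\in F(\bar x)$, then $\varphi\in\partial_HF(\bar x,\bar y)_p$.

(b) The set $\operatorname{dom}F$ is closed. If $\omega:Y\to\mathbb R$ is continuous and $D$-increasing, then $g_\omega(x)=\min\omega(F(x))$ exists on $\operatorname{dom}F$, and is bounded and lower semicontinuous there.

(c) If $A_\varphi+D$ is closed, then $\Lambda_F(\varphi)=K$.

**Proof.** (a) This is the sufficiency argument of [15, Theorem 3.3]. For small $W$, the nonzero functional $\psi$ is nonnegative on $\operatorname{cone}(B+W)$. It is therefore negative on $-\operatorname{int}\operatorname{cone}(B+W)$, and the claim follows.

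(b) Let $x_n\to x$ and $y_n\in F(x_n)$. Along a subsequence, $y_n\to y\in F(x)+D$. Hence some $y'\in F(x)$ satisfies $\omega(y')\le\lim\omega(y_n)$. This gives closedness, lower semicontinuity and, with $x_n=x$, attainment. Boundedness follows from compactness of $\operatorname{cl}F(X)$.

(c) The set $\operatorname{cl}A_\varphi$ is compact and lies in $A_\varphi+D$. ∎

We use three classical facts.

- **(R1)** If $X$ has the RNP, every continuous, weak\* lower semicontinuous convex function on $X^*$ is Fréchet differentiable on a dense $G_\delta$ set (Collier [1]).
- **(R2)** A space without the RNP contains a nonempty closed bounded set on which no nonzero functional attains its supremum (Huff and Morris [8]).
- **(R3)** If $Z^*$ has the RNP, every nonempty bounded subset of $Z^*$ has nonempty relatively weak\* open subsets of arbitrarily small norm diameter (see [11]).

**Definition 2.2.** (see Ref. [6]) The space $X$ has the *Lebesgue property* if every Riemann integrable function $[0,1]\to X$ is continuous almost everywhere.

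Our trees are rooted and finitely branching, and have no terminal nodes. The level of a node $\nu$ is $|\nu|$. For a node or a branch $t$, its node at level $k$ is $t|k$. A Borel probability $\mu$ on the compact space of branches amounts to masses $\mu(\nu)\ge0$ that equal $1$ at the root and are additive over children.

**Definition 2.3.** A *sieve* in $X$ assigns to each node $\nu$ of a tree a nonempty set $U_\nu$ of unit vectors, with $U_{\nu'}\subset U_\nu$ whenever $\nu'$ is a child of $\nu$. Put
$$M_\nu(\varphi)=\sup_{u\in U_\nu}|\varphi(u)|.$$

(1) The sieve is *null* if, for some probability $\mu$,
$$\alpha_k:=\sup_{\|\varphi\|\le1}\ \sum_{|\nu|=k}\mu(\nu)M_\nu(\varphi)\longrightarrow0.$$

(2) The sieve is *evasive* if, for every node $\nu$ and every $\varphi\in X^*$, some child $\nu'$ of $\nu$ satisfies $M_{\nu'}(\varphi)\le4^{-|\nu'|}\|\varphi\|$.

Restricting to the descendants of a deep node improves the constant in (2). Hence the existence of an evasive sieve is an isomorphic invariant.

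Part (a) of the next lemma is a variant of the sequential characterization of Gaebler and Sarı [5]. We include its proof.

**Lemma 2.2.** (a) $X$ fails the Lebesgue property if and only if it contains a null sieve.

(b) In that case $X$ contains a sieve that is both evasive and null, with $\alpha_k\le8^{-k}$ for all $k$.

(c) In an evasive sieve, given any finitely many unit vectors, each $U_\nu$ contains a vector at distance at least $3/4$ from all of them.

**Proof.** (a) Let $\gamma$ be Riemann integrable but not continuous almost everywhere. For some $\varepsilon>0$, the closed set $N$ where its oscillation is at least $2\varepsilon$ has measure $|N|>0$. Take as nodes the dyadic intervals $I$ with $|I\cap N|>0$, and put $\mu(I)=|I\cap N|/|N|$.

Obtain $U_I$ by normalizing those differences $\gamma(s)-\gamma(s')$, with $s,s'\in I$, whose norm exceeds $\varepsilon$. It is nonempty because the interior of $I$ meets $N$. The number $\varepsilon|N|\alpha_k$ is at most the diameter of the set of Riemann sums over the $k$-th dyadic partition. Thus $\alpha_k\to0$.

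Conversely, take a null sieve and discard the nodes of mass zero. Represent the nodes by intervals $I_\nu\subset[0,1]$ of length $\mu(\nu)$, with the children subdividing their parent. Note that $\mu(\nu)\le\alpha_{|\nu|}$. Choose distinct points $s_\nu\in I_\nu$, none of them an endpoint of any of the intervals. Choose $\gamma(s_\nu)\in U_\nu$, and put $\gamma=0$ elsewhere. The $s_\nu$ are dense, so $\gamma$ is nowhere continuous.

Fix $k$ and consider a tagged partition of mesh $\lambda$. The subintervals containing an endpoint of level $k$, or a point $s_\nu$ with $|\nu|<k$, have total length $O(\lambda)$. Every other subinterval lies in some $I_\nu$ with $|\nu|=k$, and the value at its tag lies in $U_\nu\cup\{0\}$. The Riemann sum therefore has norm at most $\alpha_k+O(\lambda)$. So $\gamma$ is Riemann integrable.

(b) Discard the nodes of mass zero. Retain only levels $0=k_0<k_1<\cdots$ chosen so that
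$$\alpha_{k_l}\le8^{-l}\min\{\mu(\nu):|\nu|=k_{l-1}\}.$$
For a node of new level $l-1$, the $\mu$-average of $M_{\nu'}(\varphi)$ over its new children is at most $8^{-l}\|\varphi\|$. Both assertions follow.

(c) Let $\varphi_1,\dots,\varphi_n$ be norming functionals of the given vectors. Starting at $\nu$, pass to a child $n$ times, at the $i$-th step making $M(\varphi_i)\le1/4$. Any vector in the last set will do. ∎

## 3. COMMON CONE-HENIG SUBGRADIENTS

Let $C\subset X$ be nonempty, closed and bounded. A *compact family* on $C$ is a nonempty set $\mathcal G$ of bounded lower semicontinuous functions that is compact in the supremum norm. After scaling, we assume $C\subset B_X$. Put

$$h(\varphi,g)=\sup_C(\varphi-g),\qquad S(\varphi,g,\delta)=\{x\in C:\varphi(x)-g(x)>h(\varphi,g)-\delta\}.$$

The function $h$ is $1$-Lipschitz in each variable. Hence

$$S(\varphi',g',\delta)\subset S\big(\varphi,g,\ \delta+2\|\varphi-\varphi'\|+2\|g-g'\|\big).\tag{3.1}$$

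A minimum is *strong* if every minimizing sequence converges to the minimizer.

**Theorem 3.1.** Let $X$ have the RNP and the Lebesgue property.

(1) Let $\mu$ be a Borel probability on a compact family $\mathcal G$. For every $\varphi$ in a dense $G_\delta$ subset of $X^*$, the function $g-\varphi$ has a strong minimum for $\mu$-almost every $g$.

(2) Let $F$ be admissible and let $\mu$ be a Borel probability on $K$. For every $\varphi$ in a dense $G_\delta$ subset of $X^*$, $\mu$-almost every weight lies in $\Lambda_F(\varphi)$. Each such weight in $K_H$ is minimized at a point $(\bar x,\bar y)$ with $\varphi\in\partial_HF(\bar x,\bar y)_p$.

**Proof.** (1) Put
$$H(\varphi)=\int h(\varphi,g)\,d\mu(g).$$
This function is convex and Lipschitz. It is a uniform limit of finite convex combinations of the functions $h(\cdot,g)$, so it is weak\* lower semicontinuous. By (R1), it suffices to treat a point $\varphi$ at which $H$ is Fréchet differentiable. There,

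$$\rho(r):=\sup_{\|\eta\|\le1}\big[H(\varphi+r\eta)+H(\varphi-r\eta)-2H(\varphi)\big]=o(r).$$

Fix $\varepsilon>0$. By (3.1), the set
$$N=\{g\in\mathcal G:\operatorname{diam}S(\varphi,g,\delta)>\varepsilon\text{ for all }\delta>0\}$$
is closed. Suppose that $\mu(N)>0$.

Choose successively finer finite Borel partitions $\mathcal P_k$ of $N$, beginning with $\{N\}$, whose cells are nonempty and have diameter at most $\delta_k$, where $\delta_k\downarrow0$. The cells form a tree with masses $\mu(I)/\mu(N)$. For $I\in\mathcal P_k$, obtain $U_I$ by normalizing all differences $x-x'$ such that
$$\|x-x'\|>\varepsilon,\qquad x,x'\in S(\varphi,g',\delta_k)\ \text{ for some }g'\in I.$$
This is a sieve.

By (3.1), such points $x,x'$ belong to $S(\varphi,g,3\delta_k)$ for every $g\in I$. Test $h(\varphi+r\eta,g)$ at one of them and $h(\varphi-r\eta,g)$ at the other. We obtain

$$h(\varphi+r\eta,g)+h(\varphi-r\eta,g)-2h(\varphi,g)\ge r\varepsilon M_I(\eta)-6\delta_k,\qquad g\in I.$$

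The left side is nonnegative on all of $\mathcal G$, so integration gives
$$r\varepsilon\mu(N)\alpha_k\le\rho(r)+6\delta_k.$$
Letting $k\to\infty$ and then $r\to0$ shows that the sieve is null. This contradicts Lemma 2.2(a).

Taking $\varepsilon=1/n$ for all $n$, we conclude that for almost every $g$ the diameter of $S(\varphi,g,\delta)$ tends to $0$ with $\delta$. Completeness and lower semicontinuity give a strong minimum.

(2) The set $K$ is bounded and $F(X)$ is relatively compact. Hence $\psi\mapsto g_\psi$ is continuous from $K$ into the supremum norm. Apply (1) to the image of $\mu$, and use Lemma 2.1. ∎

Averaging cannot detect a single exceptional weight. To reach all weights we use another argument, based on the classical technique of minimal upper semicontinuous maps (see [11]).

**Theorem 3.2.** Let $X$ be isomorphic to a closed subspace of a dual space $Z^*$ with the RNP. Suppose that $X$ contains no evasive sieve.

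(1) Let $\mathcal G$ be a compact family. For every $\varphi$ in a dense $G_\delta$ subset of $X^*$ and every $g\in\mathcal G$, each minimizing sequence of $g-\varphi$ has a convergent subsequence. In particular, all these functions attain their minima.

(2) Let $F$ be admissible. For every $\varphi$ in a dense $G_\delta$ subset of $X^*$, the set $A_\varphi+D$ is closed. Consequently $\Lambda_F(\varphi)=K$, and every efficient point of $\operatorname{cl}A_\varphi$ belongs to $A_\varphi$.

**Proof.** We may assume that $X\subset Z^*$. Let $\chi(A)$ be the infimum of the numbers $d$ such that finitely many sets of diameter at most $d$ cover $A$. By (3.1), the sets

$$\Omega_\varepsilon=\{\varphi\in X^*:\text{ for some }\delta>0,\ \chi(S(\varphi,g,\delta))<\varepsilon\text{ for all }g\in\mathcal G\}$$

are open. Every $\varphi\in\bigcap_n\Omega_{1/n}$ has the property in (1), so it suffices to prove that each $\Omega_\varepsilon$ is dense.

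Suppose that some $\Omega_\varepsilon$ is not dense. After subtracting a fixed functional from all members of $\mathcal G$, we may assume that it misses a ball about $0$. Regard the elements of $Z$ as functionals on $X$. There is then an open ball $P\subset Z$ none of whose elements belongs to $\Omega_\varepsilon$. We shall construct an evasive sieve.

**Step 1: A minimal set of bad parameters.** Give $B_{Z^*}$ its weak\* topology. Let $\mathcal N$ consist of the triples $(\zeta,g,z)\in P\times\mathcal G\times B_{Z^*}$ such that
$$\chi(S(\zeta,g,\delta)\cap V)\ge\varepsilon$$
for all $\delta>0$ and all weak\* open $V\ni z$. By (3.1), $\mathcal N$ is closed.

It also projects onto $P$. Indeed, suppose that its fibre over $\zeta$ is empty. By (3.1) and compactness, there are $\delta>0$ and finitely many open boxes $Q_i\times V_i$ covering $\mathcal G\times B_{Z^*}$ such that $\chi(S(\zeta,g,\delta)\cap V_i)<\varepsilon$ for $g\in Q_i$. This gives $\zeta\in\Omega_\varepsilon$, which is false.

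The fibres are compact. By Zorn's lemma, there is a minimal closed set $\mathcal N_0\subset\mathcal N$ that projects onto $P$. It has the following property.

(M) If an open set $W$ meets $\mathcal N_0$, there is a ball in $P$ over which all fibres of $\mathcal N_0$ lie in $W$.

Indeed, the projection of $\mathcal N_0\setminus W$ is closed, and by minimality it is not all of $P$.

For $(\zeta,g,z)\in\mathcal N_0$, the point $z$ lies in the weak\* closure of every $S(\zeta,g,\delta)$. Therefore

$$h(\zeta',g)\ge h(\zeta,g)+\langle\zeta'-\zeta,z\rangle\qquad(\zeta'\in Z).\tag{3.2}$$

Call $O=S(\zeta,g,\delta)\cap V$ a *piece* if $(\zeta,g,z)\in\mathcal N_0$, $\delta>0$, and $V\ni z$ is weak\* open. Every piece has diameter at least $\varepsilon$. In Steps 2–4 we fix such a piece and a number $\kappa>0$.

**Step 2: Finitely many smaller pieces.** Consider the triples $(\zeta',g',z')\in\mathcal N_0$ with
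$$\|\zeta'-\zeta\|+\|g'-g\|<\delta/4,\qquad z'\in V.$$
By (R3), they include a nonempty relatively open subset of $\mathcal N_0$ whose third coordinates form a set of diameter at most $\kappa$. By (M), this subset contains the whole part $\mathcal N_1$ of $\mathcal N_0$ lying over some ball $\zeta_0+rB_Z\subset P$. We may take $\kappa r\le\delta/2$.

Since $\mathcal G$ is compact, there are $(\zeta_j,g_j,z_j)\in\mathcal N_1$, $1\le j\le n$, such that every second coordinate of $\mathcal N_1$ is within $\kappa r$ of some $g_j$. Put

$$O_j=\{x\in S(\zeta_j,g_j,\kappa r)\cap V:\ |\langle\zeta_j-\zeta_0,x-z_j\rangle|<\kappa r\}.$$

These are pieces, and (3.1) shows that $O_j\subset O$.

**Step 3: For each $\eta\in B_Z$ there is an index $j$ such that**

$$\langle\eta,x-z_j\rangle\le6\kappa\qquad\text{for all }x\in O_j.\tag{3.3}$$

Take $(\zeta',g',z')\in\mathcal N_1$ with $\zeta'=\zeta_0+r\eta$, and choose $j$ with $\|g'-g_j\|\le\kappa r$. For $x\in O_j$, using (3.2) in the last line,

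$$\begin{aligned}
h(\zeta',g')&\ge\langle\zeta',x\rangle-g'(x)\\
&\ge\langle\zeta'-\zeta_j,x\rangle+h(\zeta_j,g_j)-2\kappa r\\
&\ge\langle\zeta'-\zeta_j,x\rangle+h(\zeta_j,g')-3\kappa r\\
&\ge\langle\zeta'-\zeta_j,x-z'\rangle+h(\zeta',g')-3\kappa r.
\end{aligned}$$

Since $\|\zeta'-\zeta_j\|\le2r$ and $\|z'-z_j\|\le\kappa$, it follows that $\langle\zeta'-\zeta_j,x-z_j\rangle\le5\kappa r$. Now $r\eta=(\zeta'-\zeta_j)+(\zeta_j-\zeta_0)$, so the definition of $O_j$ gives (3.3).

**Step 4: A two-sided estimate.** For a finite set $E\subset Z$, consider the pieces
$$O_j(E)=\{x\in O_j:|\langle e,x-z_j\rangle|<\kappa\text{ for all }e\in E\}.$$
We claim that some $E$ has the following property: for each $\eta\in B_Z$ there is an index $j$ with $|\langle\eta,x-z_j\rangle|\le20\kappa$ on $O_j(E)$.

Otherwise we can choose inductively $\eta_m\in B_Z$ and $v_{j,m}\in O_j-z_j$ such that, for every $j$,

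$$|\langle\eta_m,v_{j,m}\rangle|>20\kappa,\qquad |\langle\eta_l,v_{j,m}\rangle|<\kappa\quad(l<m).$$

Pass to a subsequence along which the sign of $\langle\eta_m,v_{j,m}\rangle$ depends only on $j$. By boundedness, there are $1<l<m$ with $|\langle\eta_l-\eta_m,v_{j,1}\rangle|<\kappa$ for all $j$. Put
$$\eta=(\eta_1+\eta_l-\eta_m)/3\in B_Z.$$
If the sign for $j$ is positive, then $\langle\eta,v_{j,1}\rangle>6\kappa$. If it is negative, then $\langle\eta,v_{j,m}\rangle>6\kappa$. This contradicts Step 3 and proves the claim.

For this $E$, every $\varphi\in B_{X^*}$ has oscillation at most $40\kappa$ on some $O_j(E)$. Otherwise $2n$ points would witness larger oscillations on all the pieces. By the Hahn–Banach and Goldstine theorems, some $\eta\in B_Z$ would satisfy the same strict inequalities, contrary to the claim.

**Step 5: The sieve.** Start with any piece. Apply Steps 2–4 repeatedly, using $\kappa=\varepsilon4^{-k}/80$ to produce the children at level $k$. This gives a tree of nested pieces.

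For each piece, normalize all differences of its points that have norm greater than $\varepsilon/2$. The resulting sets are nonempty and nested, and Step 4 shows that they form an evasive sieve. This contradiction proves (1).

**Step 6: Proof of (2).** Let $\xi(y)=\max_{\psi\in K}\psi(y)$ be the Gerstewitz function. It is Lipschitz and $D$-increasing, satisfies $\xi(y+sp)=\xi(y)+s$, and is nonpositive exactly on $-D$. By Lemma 2.1(b), the functions
$$g_a(x)=\min\xi(F(x)-a),\qquad a\in\operatorname{cl}F(X),$$
form a compact family on $\operatorname{dom}F$. Take $\varphi$ as in (1) for this family.

Let $b\in\operatorname{cl}A_\varphi$. By compactness, $b=a-sp$, where $y_n\to a$ and $\varphi(x_n)\to s$ for some $y_n\in F(x_n)$. Hence $\min(g_a-\varphi)\le-s$. At a minimizing pair $(\bar x,\bar y)$ we get
$$\xi(\bar y-\varphi(\bar x)p-b)\le0,$$
so $b\in A_\varphi+D$. Thus $A_\varphi+D=\operatorname{cl}A_\varphi+D$, which is closed. If $b$ is efficient in $\operatorname{cl}A_\varphi$, then $b=\bar y-\varphi(\bar x)p$. Finally, Lemma 2.1(c) gives $\Lambda_F(\varphi)=K$. ∎

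When the RNP, the Lebesgue property or the sieve condition fails, even large tilts are of no help.

**Theorem 3.3.** Let $Y$ be infinite-dimensional and let $B$ be bounded.

(1) If $X$ fails the RNP, there is an admissible $F$ with $\Lambda_F(\varphi)=\emptyset$ for every $\varphi\in X^*$.

(2) If $X$ contains an evasive sieve, there is an admissible $F$ with $K_H\not\subset\Lambda_F(\varphi)$ for every $\varphi\in X^*$.

(3) If $X$ fails the Lebesgue property, there are an admissible $F$ and a probability on a norm compact subset of $K_H$ for which $\Lambda_F(\varphi)$ is a null set for every $\varphi\in X^*$.

In (2) and (3), $F$ is single-valued and continuous on its domain.

**Proof.** For (1), apply (R2) in $X\times\mathbb R$ to obtain a set $C'$, and put $F(x)=\{sp:(x,s)\in C'\}$. This map is admissible. Every weight leads to minimizing $s-\varphi(x)$ on $C'$, which has no solution.

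For (2) and (3), take an evasive sieve on a tree $T$. In case (3), choose it as in Lemma 2.2(b). By Lemma 2.2(c), we can select $u_\nu\in U_\nu$ with mutual distances at least $3/4$.

**Step 1: The weights.** Choose $\psi_0\in K_H$, which exists because $0\notin\operatorname{cl}B$. Index a normalized basic sequence in $\ker\psi_0$ as $(e_\nu)_{\nu\in T}$. Extend its coefficient functionals to a bounded family $e_\nu^*\in Y^*$ with $e_\nu^*(p)=0$. For a branch $t$ and a node $\nu$, put

$$\psi_t=\psi_0-c\sum_{k\ge1}2^{-k}e^*_{t|k},\qquad y_\nu=\frac3c\sum_{k=1}^{|\nu|}2^{-k}e_{\nu|k}.$$

Since $B$ is bounded, all $\psi_t$ lie in $K_H$ when $c>0$ is small. The map $t\mapsto\psi_t$ is injective and norm continuous. The set $\{y_\nu\}$ is relatively compact because each level of $T$ is finite.

Let $l(t,\nu)$ be the level of the last node shared by $t$ and the path to $\nu$. Then

$$\psi_t(y_\nu)=4^{-l(t,\nu)}-1.\tag{3.4}$$

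**Step 2: The map.** For an arbitrary sequence of nodes $\sigma=(\nu_i)_{i\ge1}$, put

$$x_\sigma=\sum_i8^{-i}u_{\nu_i},\qquad y_\sigma=\sum_i4^{-i}y_{\nu_i}.$$

If $\sigma$ and $\sigma'$ first differ at place $i$, then
$$\|x_\sigma-x_{\sigma'}\|\ge8^{-i}\left(\tfrac34-\tfrac27\right).$$
Consequently, along any Cauchy sequence of points $x_\sigma$, each coordinate of $\sigma$ is eventually constant. So the set $\{x_\sigma\}$ is closed, and $x_\sigma\mapsto y_\sigma$ is well defined and continuous. Its range is relatively compact. Thus $F(x_\sigma)=\{y_\sigma\}$, with empty values elsewhere, is admissible.

**Step 3: Non-attainment.** Fix $\varphi\in X^*$. By (3.4),

$$\psi_t(y_\sigma)-\varphi(x_\sigma)=-\frac13+\sum_i4^{-i}q_i(\nu_i),\qquad q_i(\nu)=4^{-l(t,\nu)}-2^{-i}\varphi(u_\nu).$$

The nodes $\nu_i$ can be chosen independently. So $\psi_t\in\Lambda_F(\varphi)$ only if every $q_i$ attains its infimum on $T$.

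Suppose that for some $i$ the branch $t$ satisfies

$$2^{-i}M_{t|l}(\varphi)<4^{-l}\qquad\text{for all }l\ge0.\tag{3.5}$$

Since $u_\nu\in U_{t|l(t,\nu)}$, we have $q_i(\nu)>0$ for every $\nu$. On the other hand, $q_i(t|l)\le2\cdot4^{-l}\to0$. Hence $\psi_t\notin\Lambda_F(\varphi)$.

Evasiveness provides a branch with $M_{t|l}(\varphi)\le4^{-l}\|\varphi\|$ for all $l$. It satisfies (3.5) once $2^i>\|\varphi\|$, and this proves (2).

In case (3), Markov's inequality bounds the measure of the branches violating (3.5) by
$$\sum_{l\ge0}4^l\,2^{-i}\,8^{-l}\|\varphi\|=2^{1-i}\|\varphi\|.$$
As $i$ is arbitrary, $\psi_t\notin\Lambda_F(\varphi)$ for almost every $t$. The image of $\mu$ under $t\mapsto\psi_t$ is the required probability. ∎

**Corollary 3.1.** Let $Y$ be infinite-dimensional and let $B$ be bounded. For every Banach space $X$, the following are equivalent.

(a) $X$ has the RNP and the Lebesgue property.

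(b) For every admissible $F$ and every Borel probability on $K$, there is $\varphi\in X^*$ such that almost every weight lies in $\Lambda_F(\varphi)$.

(c) For every compact family and every Borel probability on it, there is $\varphi\in X^*$ such that $g-\varphi$ attains its minimum for almost every $g$.

If $X$ embeds in a dual space with the RNP, the following are also equivalent.

(a′) $X$ contains no evasive sieve.

(b′) For every admissible $F$, there is $\varphi\in X^*$ with $K_H\subset\Lambda_F(\varphi)$.

(c′) For every admissible $F$, there is $\varphi\in X^*$ such that $A_\varphi+D$ is closed.

(d′) For every compact family, there is $\varphi\in X^*$ such that every $g-\varphi$ attains its minimum.

When the conditions in either group hold, the corresponding functionals $\varphi$ form a residual set.

**Proof.** Combine Theorems 3.1–3.3 with Lemma 2.1. The functions $g_\psi$, $\psi\in K$, transfer the counterexamples to the scalar statements. ∎

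The second equivalence applies to all reflexive spaces and all separable dual spaces. Both alternatives occur among infinite-dimensional reflexive spaces.

**Example 3.1.** Infinite-dimensional uniformly convex spaces fail the Lebesgue property [6]. Thus Theorem 3.3(3) applies to $\ell_r$ and $L_r[0,1]$ for $1<r<\infty$, although Stegall's principle holds there.

**Example 3.2.** Suppose that $X$ has an asymptotic $\ell_1$ basis. This means that, for some $0<c\le1$,
$$\|v_1+\dots+v_n\|\ge c\sum_j\|v_j\|$$
for all successive blocks $v_1,\dots,v_n$ supported beyond the $n$-th coordinate. Examples are $\ell_1$ and the reflexive Tsirelson space in the form given in [3]. Such a basis is boundedly complete, so $X$ is isomorphic to a separable dual. We show that Theorem 3.2 applies.

Suppose that $X$ contains an evasive sieve, and let $\nu$ have children $\nu_1,\dots,\nu_n$. By Lemma 2.2(c), each $U_{\nu_j}$ contains an infinite $3/4$-separated sequence. We may assume that it converges coordinatewise. We can therefore choose $w_j\in U_{\nu_j}-U_{\nu_j}$, with $\|w_j\|\ge3/4$, lying within $c/4$ of successive blocks supported beyond the $n$-th coordinate.

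Every convex combination of the $w_j$ has norm at least $c/2-c/4=c/4$. By separation, some $\varphi\in B_{X^*}$ satisfies $M_{\nu_j}(\varphi)\ge c/8$ for all $j$. This is impossible when $4^{-|\nu|-1}<c/8$.

## 4. CONCLUDING REMARKS

Theorems 3.1 and 3.2 hold for image spaces of any dimension. Parts (2) and (3) of Theorem 3.3 use infinitely many criteria, and we do not claim necessity for a fixed finite number of them. For $Y=\mathbb R$ the RNP alone suffices. In a reflexive space the counterexamples cannot be cone-convex, since weak compactness would then solve every weighted problem.

Two questions remain open. By Lemma 2.2, a space without evasive sieves has the Lebesgue property, and we do not know whether the converse holds. We also do not know whether the embedding assumption in Theorem 3.2 can be replaced by the RNP of $X$ itself.
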